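\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newenvironment{proof}{\noindent{\bf Proof}.}{\hfill$\Box$\medskip}

\title{A Feedback-Corrected Stochastic Approximation Method with Optimal Averaged KKT Rates for Weakly Convex Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\parbox{13.5cm}{\small\textbf{Abstract.}
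For weakly convex problems with expectation constraints, Zhang, Liu, Xiao and Zhang proved that three averaged KKT residuals are $\mathcal O(T^{-1/4})$ after $T$ samples. The residuals are the squared gradient of the Moreau envelope of the Lagrangian, the constraint violation and the complementarity violation. We construct a method, PMFSopt, that makes all three $\mathcal O(T^{-1/2})$ simultaneously. The envelope parameter may grow polynomially with $T$, as it does in their theorem, at the price of a factor $\log^{3/2}T$. The feasibility and complementarity bounds hold uniformly over a Hilbert ball of weight functions, so they can be localized to any part of the domain. With probability $1-\delta$ we obtain the rate $\sqrt{\log(2/\delta)/T}$, and we prove that this common rate is optimal in both $T$ and $\delta$. The functions need not be differentiable, only their expectations need be weakly convex, and the constants do not depend on the dimension. The new ingredient is a feedback rule that couples the error of the constraint estimate with the accumulated residuals in a nearly conserved energy.}
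\end{center}

\section{Introduction}

The subject of this paper is the stochastic program
\begin{equation}\label{eq:P}
\begin{array}{rl}
\displaystyle\min_{x\in X_0}& f(x)=\E[F(x,\xi)]\\[4pt]
{\rm s.t.}& g_i(x)=\E[G_i(x,\xi)]\le0,\quad i=1,\ldots,p.
\end{array}
\end{equation}
The set $X_0\subset\R^n$ is nonempty, compact and convex. The functions $f,g_1,\ldots,g_p$ are weakly convex, possibly nonsmooth, on an open convex set $\mathcal O_0\supset X_0$. For $\lambda\in\R^p_+$ write
\[
L(x,\lambda)=f(x)+\ip{\lambda}{g(x)},\qquad
\phi^\lambda=L(\cdot,\lambda)+\delta_{X_0},\qquad
\phi^\lambda_{1/\alpha}(x)=\min_y\Big\{\phi^\lambda(y)+\frac\alpha2\|y-x\|^2\Big\}.
\]

Two special cases of (\ref{eq:P}) are well understood. For convex problems, stochastic approximation reaches accuracy $\mathcal O(T^{-1/2})$ with $T$ samples \cite{NJLS}, also in the presence of expectation constraints \cite{YNW,LZ}. For weakly convex problems without functional constraints, Davis and Drusvyatskiy \cite{DD} obtained $\mathcal O(T^{-1/2})$ for the squared gradient of the Moreau envelope. Lower bounds with this exponent are known in related first-order models \cite{Arj,LP}.

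The published rates are slower when both difficulties are present. A nearly $\varepsilon$-KKT point is found with about $\varepsilon^{-6}$ samples by the proximal point methods of Ma et al.\ \cite{MLY} and Boob et al.\ \cite{BDL}, and by the penalty method of Yang et al.\ \cite{Yang}. Liu and Xu \cite{LX} use $\mathcal O(\varepsilon^{-4})$ subgradients but $\mathcal O(\varepsilon^{-6})$ constraint values. The best total that we know in the literature is the $\mathcal O(\varepsilon^{-5})$ of Chen et al.\ \cite{Chen}, which corresponds to a squared stationarity residual of order $T^{-2/5}$. The $\mathcal O(\varepsilon^{-3})$ bounds stated in \cite{Cui,HP} require Lipschitz conditions on the sample gradients, which we do not assume. A recent overview is given in \cite{CGR}.

The closest work is that of Zhang, Liu, Xiao and Zhang \cite{ZLXZ}. Their Theorem 3.2 treats the iterates of a method called PMQSopt. With $\alpha=\beta T^{1/4}$, it bounds the expectations of
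\begin{equation}\label{eq:old}
\frac1T\sum_{t=1}^T\|\nabla\phi^{\lambda^t}_{1/\alpha}(x^t)\|^2,\qquad
\frac1T\sum_{t=1}^Tg_i(x^t),\qquad
-\frac1T\sum_{t=1}^T\ip{\lambda^t}{g(x^t)}
\end{equation}
from above by $\mathcal O(T^{-1/4})$. Tang et al.\ \cite{PEP} obtain the same order with equality constraints. Our aim is to bring all three averages down to the order $T^{-1/2}$ of the two special cases. In terms of a tolerance, we want stationarity $\varepsilon$ together with averaged feasibility and complementarity $\varepsilon^2$ from $\mathcal O(\varepsilon^{-4})$ samples. Up to a constant, this is the cost of evaluating $g$ to accuracy $\varepsilon^2$ at one point.

The last two averages in (\ref{eq:old}) allow a violation in one region to be offset by slack in another, so we work with more demanding residuals. Fix a separable Hilbert space $\cH$ and a measurable map $\Phi:X_0\times\R^p_+\to\cH$ with $\|\Phi\|\le1$. For a list $\cS=\{(x^k,\lambda^k)\}_{k=1}^K$ put $\Phi_k=\Phi(x^k,\lambda^k)$ and
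\begin{equation}\label{eq:res}
\begin{aligned}
\cR_{\rm grad}(\cS)&=\frac1K\sum_{k=1}^K\|\nabla\phi^{\lambda^k}_{1/\alpha}(x^k)\|^2,\\
\cR_{\rm c}(\cS)&=\sum_{i=1}^p\max\Big\{\frac1K\sum_{k=1}^K\ip h{\Phi_k}g_i(x^k):\ \|h\|\le1,\ \ip h{\Phi_k}\ge0\ \text{for all }k\Big\},\\
\cR_{\rm cm}(\cS)&=\sum_{i=1}^p\max_{\|h\|\le1}\Big|\frac1K\sum_{k=1}^K\ip h{\Phi_k}\lambda^k_ig_i(x^k)\Big|.
\end{aligned}
\end{equation}
Let $\cR$ be the sum of the three. For $\cH=\R$ and $\Phi\equiv1$ they dominate the corresponding averages in (\ref{eq:old}). If $\Phi$ is the feature map of a Gaussian kernel, the weights $\ip h\Phi$ include the Gaussian bumps of the chosen width around all centers at once.

We now describe the method. Let $F'(x,\xi)$ and $G_i'(x,\xi)$ be stochastic subgradients, and let $G'$ be the matrix with rows $G_i'$. The constants $\kappa,\Lambda,\rho$ are fixed in (\ref{eq:const}), and $Y=\{\lambda\in\R^p_+:\|\lambda\|\le\Lambda\}$. Differences of constraint values are estimated by
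\[
b(x,z)=G'(z+U(x-z),\xi)(x-z),\qquad U\text{ uniform on }[0,1].
\]
Every use of $\xi$ or $U$ below is a new independent draw. The inner routine receives a point $z\in X_0$, an estimate $u\in\R^p$ of $g(z)$, and a quadratic function $q$ with Hessian $aI$.

\medskip\noindent{\bf PD$(z,u,q)$}: A primal-dual routine
\begin{description}
\item[Step 0] Put $\vartheta=1/216$, $\tau=\vartheta aN$, $\sigma=\vartheta a/\kappa^2$ and $y_0=z$. Choose $\mu_1\in\arg\max_{\mu\in Y}\ip\mu u$.
\item[Step 1] For $t=1,\ldots,N$, compute $v_t=F'(y_{t-1},\xi_t)+G'(y_{t-1},\xi_t)^\top\mu_t$ and
\[
y_t=\arg\min_{y\in X_0}\Big\{\ip{v_t}y+q(y)+\frac\tau2\|y-y_{t-1}\|^2\Big\},\qquad
\mu_{t+1}=\Pi_Y\big(\mu_t+\sigma[u+b(y_t,z)]\big).
\]
\item[Output] $z^+=\frac1N\sum_{t=1}^Ny_t$, $\lambda=\frac1N\sum_{t=1}^N\mu_t$, and $u^+=u+{}$the mean of $N$ copies of $b(z^+,z)$.
\end{description}
Each primal step is one projection onto $X_0$. For $(x^k,\lambda^k)\in X_0\times Y$ define the linear map
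\[
B_k:\R^p\to\cH^{2p},\qquad B_ke=\tfrac1{\sqrt2}\big(e_i\Phi_k,\ \Lambda^{-1}\lambda^k_ie_i\Phi_k\big)_{i=1}^p .
\]
Its norm is at most $1$.

\medskip\noindent{\bf PMFSopt}: A proximal multiplier method with feedback
\begin{description}
\item[Step 0] Take $x^0\in X_0$ and positive integers $K,J,N$. Put $a_0=0$ and $a_l=2^l\rho$ for $l\ge1$. Let $u^1$ be the mean of $K$ copies of $G(x^0,\xi)$, and let $Q^1=0\in\cH^{2p}$. Perform Steps 1 and 2 for $k=1,\ldots,K$.
\item[Step 1] Starting from $(z_1,u_1)=(x^{k-1},u^k)$ and $q_0=0$, compute for $l=1,\ldots,J$
\[
q_l=q_{l-1}+\frac{a_l-a_{l-1}}2\|\cdot-z_l\|^2,\qquad (z_{l+1},\lambda_l,u_{l+1})={\rm PD}(z_l,u_l,q_l).
\]
Put $(x^k,\lambda^k,w^k)=(z_{J+1},\lambda_J,u_{J+1})$.
\item[Step 2] Let $\hat g^k$ be the mean of $K$ copies of $G(x^k,\xi)$, and put
\begin{equation}\label{eq:feedback}
Q^{k+1}=Q^k+B_k(\hat g^k-w^k),\qquad
u^{k+1}=w^k+\frac{\hat g^k-w^k}{\sqrt K}+\frac{B_k^*Q^k}K .
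\end{equation}
\item[Output] The list $\cS=\{(x^k,\lambda^k)\}_{k=1}^K$, or a uniformly chosen member $(x^R,\lambda^R)$ of it.
\end{description}
The method uses $K+K(3JN+K)$ samples, each at a single point. It accesses $\Phi$ only through the $K^2$ numbers $\ip{\Phi_j}{\Phi_k}$.

The last term of (\ref{eq:feedback}) is the essential one. Our bound on the individual errors $g(x^k)-w^k$ is only of order $T^{-3/8}$. Since $\lambda^k$ depends on these errors, we cannot rely on averaging to remove them from the complementarity sum. The vector $Q^k$ records their accumulated effect, and (\ref{eq:feedback}) biases the next estimate against it. In mean square $Q^k$ then stays bounded, while the biases cost only $\mathcal O(1)$ in the descent argument.

Our results are as follows. They hold under assumptions weaker than those used in \cite{ZLXZ}; see Remark \ref{rem:ass}.
\begin{itemize}
\item[(a)] For fixed $\alpha\ge2\rho$ we have $\E\cR=\mathcal O(T^{-1/2})$. For $\alpha=\beta T^{1/4}$ we have $\E\cR=\mathcal O(T^{-1/2}\log^{3/2}T)$. The constants depend neither on $n$ nor on $\Phi$.
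\item[(b)] For fixed $\alpha\ge2\rho$, pooling validated runs gives $\cR=\mathcal O(\sqrt{\log(2/\delta)/T})$ with probability at least $1-\delta$.
\item[(c)] For fixed $\alpha$, no method using $T$ samples improves the order of $\cR$ in (a) or (b), even when $\Phi\equiv1$.
\end{itemize}

Several components come from earlier work. Stochastic solution of proximal subproblems appears in \cite{DG,MLY,BDL}. Step 1 is a primal-dual form of the recursive regularization of Allen-Zhu \cite{AZ}, which was applied to Moreau envelopes in \cite{DD2}. Recursive estimates \cite{STORM} of constraint values are used in \cite{LX,Yang,CGR}, and the random point in $b(x,z)$ is as in \cite{CMO}. The vector $Q^k$ is related to virtual queues \cite{YNW} and to kernel calibration in defensive forecasting \cite{VTS}. Validation of independent runs follows \cite{GL}. To our knowledge, the feedback term in (\ref{eq:feedback}), its analysis and the resulting simultaneous rates are new.

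Section 2 states the assumptions and analyzes one pass through Step 1. Section 3 analyzes the feedback and proves (a). Sections 4 and 5 prove (b) and (c), and Section 6 lists what remains open.

\section{Properties of PMFSopt}

A function $\varphi$ is $\ell$-weakly convex if $\varphi+\frac\ell2\|\cdot\|^2$ is convex. We then write $\partial\varphi(x)=\partial(\varphi+\frac\ell2\|\cdot\|^2)(x)-\ell x$. The following assumptions are in force in Sections 2--4, and all constants in them are positive.
\begin{description}
\item[(A1)] Independent copies of $\xi$ can be drawn.
\item[(A2)] The diameter of $X_0$ is at most $D_0$.
\item[(A3)] $G$ is measurable and $\|G(x,\xi)\|\le\nu_g$ for all $x\in X_0$ and all $\xi$.
\item[(A4)] On $\mathcal O_0$, $f$ is $L_0$-weakly convex and $g_i$ is $L_i$-weakly convex.
\item[(A5)] $F'$ and $G_i'$ are measurable, and for all $x\in\mathcal O_0$
\[
\E F'(x,\xi)\in\partial f(x),\quad \E G_i'(x,\xi)\in\partial g_i(x),\quad \|F'(x,\xi)\|\le\kappa_f,\quad\|G_i'(x,\xi)\|\le\kappa_g .
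\]
\item[(A6)] For all $x\in X_0$, all $\omega\in\R^p_+$ with $\|\omega\|=1$, and all $v\in\sum_i\omega_i\partial g_i(x)+N_{X_0}(x)$,
\[
D_0\|v\|+\|[g(x)]_+\|-\ip\omega{g(x)}\ge\epsilon_1 .
\]
\end{description}

\begin{remark}\label{rem:ass}\rm
In \cite{ZLXZ} every sample function is weakly convex with bounded gradient, which gives (A4) and (A5). That paper also assumes a point $\widehat x\in X_0$ with $g_i(\widehat x)\le-\epsilon_0$, and its Lemma 2.5 requires
\begin{equation}\label{eq:margin}
\sqrt p\,\kappa_\Sigma D_0^2\le\epsilon_0,
\end{equation}
where the main theorem takes $\kappa_\Sigma=1+\max_{i\ge1}L_i$. This implies (A6) with $\epsilon_1=\epsilon_0/2$, because weak convexity gives
\[
D_0\|v\|-\ip\omega{g(x)}\ge-\sum_i\omega_i\Big(g_i(\widehat x)+\frac{L_iD_0^2}2\Big)\ge\frac{\epsilon_0}2 .
\]
The statement of \cite[Theorem 3.2]{ZLXZ} prints (\ref{eq:margin}) without $D_0^2$. Its proof rests on that lemma, however, and the factor cannot be dropped. Indeed, take $f=0$ and a deterministic constraint on a long interval that is a positive constant near the initial point and descends slowly to $-\epsilon_0$ elsewhere. Then PMQSopt never moves.

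Condition (A6) is much weaker than (\ref{eq:margin}). By compactness, it holds for some $\epsilon_1>0$ exactly when its left side never vanishes. This means that the Mangasarian--Fromovitz condition holds at feasible points and that $\|[g]_+\|$ has no infeasible stationary point on $X_0$.
\end{remark}

We set
\begin{equation}\label{eq:const}
\kappa=\sqrt p\,\kappa_g,\qquad\Lambda=\frac{4\kappa_fD_0}{\epsilon_1},\qquad
\rho=L_0+\Lambda\Big(\sum_{i=1}^pL_i^2\Big)^{1/2},\qquad\Gamma=\kappa_f+\Lambda\kappa .
\end{equation}
The letter $C$ denotes positive constants that depend only on $p$ and the constants in (A2)--(A6). Its value may change between occurrences.

A weakly convex function on $\mathcal O_0$ is absolutely continuous along every segment, and any selection of subgradients gives its derivative almost everywhere on the segment. Hence (A5) yields
\begin{equation}\label{eq:b}
\E\,b(x,z)=g(x)-g(z),\qquad\|b(x,z)\|\le\kappa\|x-z\| .
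\end{equation}
For the same reason $f$ is $\kappa_f$-Lipschitz and $g$ is $\kappa$-Lipschitz on $\mathcal O_0$. For $\lambda\in Y$, the function $L(\cdot,\lambda)$ is $\Gamma$-Lipschitz and $\rho$-weakly convex. We also use
\[
P(u)=\max_{\mu\in Y}\ip\mu u=\Lambda\|[u]_+\|,\qquad c(\lambda,u)=P(u)-\ip\lambda u,\qquad\Psi(x,u)=f(x)+P(u).
\]
Here $P$ is $\Lambda$-Lipschitz. For $\lambda\in Y$, the function $c(\lambda,\cdot)$ is nonnegative and $2\Lambda$-Lipschitz.

The routine PD$(z,u,q)$ is aimed at the saddle function
\[
\cK(y,\mu)=f(y)+q(y)+\ip\mu{u+g(y)-g(z)} .
\]
We measure the error of its output by
\[
\gap=\max_{\mu\in Y}\cK(z^+,\mu)-\min_{y\in X_0}\cK(y,\lambda),\qquad
\eta=u^+-u-g(z^+)+g(z),\qquad\Delta=\gap+2\Lambda\|\eta\| .
\]
The first lemma shows that this error is $\mathcal O(1/N)$, apart from a small multiple of the squared step length.

\begin{lemma}\label{lem:PD}
Let $a\ge2\rho$, $N\ge216$ and $\gamma_1=1080\Gamma^2$. For every input $(z,u,q)$, the step length $d=\|z^+-z\|$ satisfies
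\[
\E\eta=0,\qquad\E\|\eta\|^2\le\frac{\kappa^2}N\E d^2,\qquad\E\Delta\le\frac{\gamma_1}{aN}+\frac a{36}\E d^2 .
\]
\end{lemma}
\begin{proof}
The first two claims follow from (\ref{eq:b}). Put $W(y)=\frac1N\sum_{t=1}^N\|y_t-y\|^2$, and let $y^*$ minimize $\cK(\cdot,\lambda)$ on $X_0$. Since $W(y)=W(z^+)+\|z^+-y\|^2$, we have
\begin{equation}\label{eq:W}
W(z)\le d^2+W(y^*),\qquad\|y^*-z\|^2\le2d^2+2W(y^*).
\end{equation}
Write $b_t=b(y_t,z)$. Let $\chi_t$ and $\chi_t'$ be the deviations of $v_t$ and $b_t$ from their means conditional on all earlier draws.

\emph{Primal steps.} For every $y\in X_0$, the optimality of $y_t$ gives
\[
\ip{v_t}{y_t-y}+q(y_t)-q(y)\le\frac\tau2\big(\|y-y_{t-1}\|^2-\|y-y_t\|^2-\|y_t-y_{t-1}\|^2\big)-\frac a2\|y-y_t\|^2 .
\]
Weak convexity at $y_{t-1}$, Lipschitz continuity and $\|v_t\|\le\Gamma$ give
\[
L(y_t,\mu_t)-L(y,\mu_t)\le\ip{v_t}{y_t-y}+2\Gamma\|y_t-y_{t-1}\|+\ip{\chi_t}{y-y_{t-1}}+\frac\rho2\|y-y_{t-1}\|^2 .
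\]
Add these inequalities, use $2\Gamma s-\tau s^2/2\le2\Gamma^2/\tau$, and average over $t$. Because $(\tau+\rho)/(2N)\le\vartheta a$ and $(a-\rho)/2\ge a/4$, the choice $y=y^*$ yields
\begin{equation}\label{eq:primal}
\frac1N\sum_t\cK(y_t,\mu_t)-\cK(y^*,\lambda)\le\vartheta a\|y^*-z\|^2-\frac a4W(y^*)+\frac{2\Gamma^2}{\vartheta aN}+\frac1N\sum_t\ip{\chi_t}{y^*-y_{t-1}} .
\end{equation}
We have $\E\ip{\chi_t}{z-y_{t-1}}=0$ and $\E\|\frac1N\sum_t\chi_t\|^2\le\Gamma^2/N$. By Young's inequality, the last term of (\ref{eq:primal}) therefore has mean at most $\vartheta a\E\|y^*-z\|^2+\Gamma^2/(4\vartheta aN)$.

\emph{Dual steps.} For every $\mu\in Y$, the projection inequality reads
\[
\ip{u+b_t}{\mu-\mu_{t+1}}\le\frac1{2\sigma}\big(\|\mu-\mu_t\|^2-\|\mu-\mu_{t+1}\|^2-\|\mu_{t+1}-\mu_t\|^2\big).
\]
Consequently
\[
\ip{u+b_t}{\mu-\mu_t}\le\frac1{2\sigma}\big(\|\mu-\mu_t\|^2-\|\mu-\mu_{t+1}\|^2\big)+\frac\sigma2\|b_t\|^2+\ip u{\mu_{t+1}-\mu_t}.
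\]
The last terms sum to $\ip u{\mu_{N+1}-\mu_1}$, which is nonpositive by the choice of $\mu_1$. Also $\|\mu-\mu_1\|^2\le2\Lambda^2$ and $\Lambda\kappa\le\Gamma$. Using (\ref{eq:b}) and the convexity of $\cK(\cdot,\mu)$, we obtain
\begin{equation}\label{eq:dual}
\max_{\mu\in Y}\cK(z^+,\mu)-\frac1N\sum_t\cK(y_t,\mu_t)\le\frac{\Gamma^2}{\vartheta aN}+\frac{\vartheta a}2W(z)+\frac1N\sum_t\ip{\chi_t'}{\mu_t}+\Lambda\Big\|\frac1N\sum_t\chi_t'\Big\| .
\end{equation}
The third term on the right has mean zero. The fourth has mean at most
\[
\Lambda\kappa\sqrt{\E W(z)/N}\le\frac{\vartheta a}2\E W(z)+\frac{\Gamma^2}{2\vartheta aN}.
\]
In the same way, $2\Lambda\E\|\eta\|\le\vartheta a\E d^2+\Gamma^2/(\vartheta aN)$.

Adding this to the expectations of (\ref{eq:primal}) and (\ref{eq:dual}), and then applying (\ref{eq:W}), we get
\begin{align*}
\E\Delta&\le\frac{5\Gamma^2}{\vartheta aN}+\vartheta a\,\E\big[2\|y^*-z\|^2+W(z)+d^2\big]-\frac a4\E W(y^*)\\
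&\le\frac{5\Gamma^2}{\vartheta aN}+6\vartheta a\,\E d^2+\Big(5\vartheta-\frac14\Big)a\,\E W(y^*).
\end{align*}
The value $\vartheta=1/216$ gives the claim.
\end{proof}

The next lemma describes one pass through Step 1. A single number $s$ measures the descent and bounds all the errors.

\begin{lemma}\label{lem:stage}
Let $N\ge216$ and $2\rho\le\alpha\le a_J$. Run Step 1 from a fixed pair $(z,u)\in X_0\times\R^p$, call its result $(x,\lambda,w)$, and put $s=a_1^2\E\|z_2-z_1\|^2$. Then:
\begin{itemize}
\item[\rm(i)] $\E\Psi(x,w)\le\Psi(z,u)-s/(12\rho)+C/N$;
\item[\rm(ii)] $m=w-u-g(x)+g(z)$ satisfies $\E m=0$ and $N\E\|m\|^2\le C(s+1/N)$;
\item[\rm(iii)] $\E\,c(\lambda,w)\le C(s+1/N)$;
\item[\rm(iv)] there are random $y\in X_0$ and $v\in\partial\phi^\lambda(y)$ with $\E[\|v\|^2+\alpha^2\|x-y\|^2]\le C(s+J^2/N)$.
\end{itemize}
\end{lemma}
\begin{proof}
Attach the index $l$ to the quantities of the $l$th call of PD. Let
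\[
H_l(y)=\max_{\mu\in Y}\cK_l(y,\mu)=f(y)+q_l(y)+P(u_l+g(y)-g(z_l)).
\]
For all $y\in X_0$, the definitions of $\gap_l$ and $\eta_l$ give
\begin{equation}\label{eq:H}
H_l(z_{l+1})\le H_l(y)+\gap_l,\qquad
\Big|H_{l+1}(y)-H_l(y)-\frac{a_l}2\|y-z_{l+1}\|^2\Big|\le\Lambda\|\eta_l\|\quad(l<J).
\end{equation}
For $l<J$ it follows that
\begin{align*}
\frac{a_l}2d_{l+1}^2&\le H_{l+1}(z_{l+2})-H_l(z_{l+2})+\Lambda\|\eta_l\|\\
&\le H_{l+1}(z_{l+1})-H_l(z_{l+1})+\gap_{l+1}+\gap_l+\Lambda\|\eta_l\|\le\Delta_l+\Delta_{l+1}.
\end{align*}
Put $s_l=a_l^2\E d_l^2$, so that $s_1=s$. Applying Lemma \ref{lem:PD} conditionally gives $a_l\E\Delta_l\le\gamma_1/N+s_l/36$. Multiply the last display by $8a_l$ and take expectations:
\[
s_{l+1}\le\frac{12\gamma_1}N+\frac29s_l+\frac19s_{l+1},\qquad\text{that is,}\qquad s_{l+1}\le\frac{s_l}4+\frac{27\gamma_1}{2N}.
\]
Hence, for $l=1,\ldots,J$,
\begin{equation}\label{eq:sl}
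s_l\le4^{1-l}s+\frac{18\gamma_1}N,\qquad a_l\E\Delta_l\le\frac s{36}+\frac{3\gamma_1}{2N}.
\end{equation}

(i) We have $H_1(z_1)=\Psi(z,u)$ and $\Psi(x,w)+q_J(x)\le H_J(x)+\Lambda\|\eta_J\|$. Chaining (\ref{eq:H}) gives
\[
\Psi(x,w)+q_J(x)\le\Psi(z,u)+\sum_{l=1}^J\Delta_l .
\]
Moreover $q_J(x)\ge a_1d_1^2/4$. This is clear for $J=1$. For $J\ge2$ it follows from $q_J(x)\ge\frac{a_1}2(\|x-z_1\|^2+\|x-z_2\|^2)$. Thus $\E q_J(x)\ge s/(8\rho)$. Now use (\ref{eq:sl}), $\sum_{l\ge1}1/a_l\le1/\rho$ and $\frac18-\frac1{36}>\frac1{12}$.

(ii) The vector $m=\sum_l\eta_l$ is a sum of martingale differences. So $\E m=0$ and $N\E\|m\|^2\le\kappa^2\sum_ls_l/a_l^2$, and (\ref{eq:sl}) applies.

(iii) We have $c(\lambda,w-\eta_J)=H_J(x)-\cK_J(x,\lambda)\le\gap_J$. Therefore $c(\lambda,w)\le\Delta_J$, and (\ref{eq:sl}) applies again.

(iv) Let $y$ minimize $\cK_J(\cdot,\lambda)$ on $X_0$, and put $v=-\nabla q_J(y)\in\partial\phi^\lambda(y)$. The minimized function is $a_J/2$-strongly convex, so $a_J^2\|x-y\|^2\le4a_J\Delta_J$. Next, $\nabla q_l(z_{l+1})=\nabla q_{l-1}(z_l)+a_l(z_{l+1}-z_l)$, which gives
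\[
\|v\|\le a_J\|x-y\|+\sum_{l=1}^Ja_ld_l .
\]
By Minkowski's inequality, the last sum has $L^2$ norm at most $\sum_l\sqrt{s_l}\le2\sqrt s+J\sqrt{18\gamma_1/N}$. Together with (\ref{eq:sl}) and $\alpha\le a_J$, this proves (iv).
\end{proof}

The last lemma of this section is deterministic. It converts these bounds into KKT residuals, with the estimate $w$ in place of $g(x)$.

\begin{lemma}\label{lem:kkt}
Let $\alpha\ge2\rho$, $x,y\in X_0$, $\lambda\in Y$, $v\in\partial\phi^\lambda(y)$ and $w\in\R^p$. Put
\[
A=c(\lambda,w)+\|v\|^2+\alpha^2\|x-y\|^2+\|g(x)-w\|^2 .
\]
Then
\[
\|\nabla\phi^\lambda_{1/\alpha}(x)\|^2+\sum_{i=1}^p\big([w_i]_++|\lambda_iw_i|\big)\le CA .
\]
\end{lemma}
\begin{proof}
Let $\bar x$ attain the minimum defining $\phi^\lambda_{1/\alpha}(x)$. Then $\nabla\phi^\lambda_{1/\alpha}(x)=\alpha(x-\bar x)\in\partial\phi^\lambda(\bar x)$. Weak convexity gives $\ip{\alpha(x-\bar x)-v}{\bar x-y}\ge-\rho\|\bar x-y\|^2$, whence $(\alpha-\rho)\|\bar x-y\|\le\alpha\|x-y\|+\|v\|$. It follows that
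\[
\|\nabla\phi^\lambda_{1/\alpha}(x)\|\le3\alpha\|x-y\|+2\|v\|,
\]
which bounds the first term. Since
\[
\sum_i|\lambda_iw_i|=2\ip\lambda{[w]_+}-\ip\lambda w\le\Lambda\|[w]_+\|+c(\lambda,w),
\]
it remains to prove $\|[w]_+\|\le CA$.

If $\|\lambda\|\le\Lambda/2$, then $c(\lambda,w)\ge\frac\Lambda2\|[w]_+\|$ and we are done. Otherwise put $\omega=\lambda/\|\lambda\|$. By the sum rule, $v=v_f+\|\lambda\|v_g$ with $\|v_f\|\le\kappa_f$ and $v_g\in\sum_i\omega_i\partial g_i(y)+N_{X_0}(y)$. Multiplying (A6) at $y$ by $\|\lambda\|$ gives
\[
2\kappa_fD_0=\frac{\Lambda\epsilon_1}2\le D_0(\|v\|+\kappa_f)+c(\lambda,g(y)).
\]
Hence
\[
\kappa_fD_0\le D_0\|v\|+c(\lambda,w)+2\Lambda\kappa\|x-y\|+2\Lambda\|g(x)-w\| .
\]
One of the four terms on the right is at least $\kappa_fD_0/4$. As $\alpha\ge2\rho$, this forces $A\ge1/C$. Therefore $\|[w]_+\|\le\nu_g+1+\|g(x)-w\|^2\le CA$.
\end{proof}

\section{Sample Complexities of PMFSopt}

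From now on the parameters satisfy
\begin{equation}\label{eq:par}
\alpha\ge2\rho,\qquad J=\lceil\log_2(\alpha/\rho)\rceil,\qquad K\ge216,\qquad N=J^2K .
\end{equation}
One run then uses at most $5J^3K^2$ samples. Let $\bar s_k$ be the expectation of the number $s$ of Lemma \ref{lem:stage} in the $k$th pass, and put
\[
S=\sum_{k=1}^K\bar s_k,\qquad e^k=g(x^k)-w^k,\qquad\zeta^k=\hat g^k-g(x^k).
\]
Given all draws made before $\hat g^k$, the vector $\zeta^k$ has mean zero and second moment at most $\nu_g^2/K$. For fixed parameters all iterates are bounded, so every expectation below is finite.

The following proposition is the core of the analysis.

\begin{proposition}\label{prop:energy}
Under {\rm(A1)--(A6)} and {\rm(\ref{eq:par})},
\[
S\le C,\qquad\E\|Q^{K+1}\|^2\le C,\qquad\sum_{k=1}^K\E\|e^k\|^2\le\frac C{\sqrt K}.
\]
\end{proposition}
\begin{proof}
Let $\tilde e^k=g(x^{k-1})-u^k$, and define the energy
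\[
\mathcal E_k=\E\big[\|Q^k\|^2+K\|\tilde e^k\|^2\big].
\]
Step 0 gives $\mathcal E_1\le\nu_g^2$. We first bound the energy in terms of $S$, and then bound $S$.

\emph{Effect of Step 1.} We have $e^k=\tilde e^k-m^k$, where $m^k$ is the vector of Lemma \ref{lem:stage}(ii). It has mean zero given the past at the start of the pass. As $N\ge K$,
\begin{equation}\label{eq:E1}
\E\big[\|Q^k\|^2+K\|e^k\|^2\big]\le\mathcal E_k+C(\bar s_k+1/K).
\end{equation}

\emph{Effect of Step 2.} Dropping the index $k$ on the right, we can write (\ref{eq:feedback}) as
\[
Q^{k+1}=Q+Be+B\zeta,\qquad\tilde e^{k+1}=\Big(1-\frac1{\sqrt K}\Big)e-\frac{B^*Q}K-\frac\zeta{\sqrt K}.
\]
The terms containing $\zeta$ add at most $2\nu_g^2/K$ to $\mathcal E_{k+1}$. In the remaining terms the cross products $\pm2\ip{B^*Q}e$ cancel. This cancellation is pathwise, so the dependence between $B$ and $e$ does not matter. Using $\|B\|\le1$, we get
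\begin{align*}
&\|Q+Be\|^2+K\Big\|\Big(1-\frac1{\sqrt K}\Big)e-\frac{B^*Q}K\Big\|^2\\
&\qquad\le\|Q\|^2+K\|e\|^2+(2-2\sqrt K)\|e\|^2+\frac2{\sqrt K}\ip{B^*Q}e+\frac{\|Q\|^2}K\\
&\qquad\le\Big(1+\frac2K\Big)\|Q\|^2+K\|e\|^2+(3-2\sqrt K)\|e\|^2 .
\end{align*}
Since $3\le\sqrt K$, combining this with (\ref{eq:E1}) gives
\[
\mathcal E_{k+1}+\sqrt K\,\E\|e^k\|^2\le\Big(1+\frac2K\Big)\mathcal E_k+C\Big(\bar s_k+\frac1K\Big).
\]
Iterate this inequality, using $(1+2/K)^K\le\exp(2)$, and then sum it over $k$. The result is
\begin{equation}\label{eq:E2}
\max_{k\le K+1}\mathcal E_k\le C(1+S),\qquad\sqrt K\sum_{k=1}^K\E\|e^k\|^2\le C(1+S).
\end{equation}

\emph{Cost of the corrections.} By (\ref{eq:feedback}), the Cauchy--Schwarz inequality and (\ref{eq:E2}),
\[
\sum_{k=1}^K\E\|u^{k+1}-w^k\|\le\Big(\sum_{k=1}^K\E\|e^k\|^2\Big)^{1/2}+\nu_g+\max_{k\le K}\sqrt{\mathcal E_k}\le C\sqrt{1+S}.
\]
Lemma \ref{lem:stage}(i) and the Lipschitz continuity of $P$ give
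\[
\E\Psi(x^k,u^{k+1})\le\E\Psi(x^{k-1},u^k)-\frac{\bar s_k}{12\rho}+\frac CK+\Lambda\E\|u^{k+1}-w^k\| .
\]
Sum over $k$ and use $\Psi(x^0,u^1)-\Psi(x^K,u^{K+1})\le\kappa_fD_0+\Lambda\nu_g$. This yields $S\le C+C\sqrt{1+S}$, and so $S\le C$. The other two claims now follow from (\ref{eq:E2}).
\end{proof}

To pass to the residuals (\ref{eq:res}), fix the list $\cS$. For a sequence $\mathbf t=(t^1,\ldots,t^K)$ in $\R^p$, let $\Theta(\mathbf t)$ be the value of $\cR_{\rm c}+\cR_{\rm cm}$ when each $g(x^k)$ is replaced by $t^k$. The function $\Theta$ is nonnegative and subadditive. With $\gamma_2=\sqrt{2p(1+\Lambda^2)}$, it satisfies
\begin{equation}\label{eq:Theta}
\Theta(\mathbf t)\le\frac1K\sum_{k,i}\big([t^k_i]_++|\lambda^k_it^k_i|\big),\qquad
\Theta(\mathbf t)\le\frac{\gamma_2}K\Big\|\sum_kB_kt^k\Big\| .
\end{equation}
The first bound holds because the weights lie in $[0,1]$ for $\cR_{\rm c}$ and in $[-1,1]$ for $\cR_{\rm cm}$. The second follows by the Cauchy--Schwarz inequality from
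\[
K\Theta(\mathbf t)\le\sum_i\Big(\Big\|\sum_kt^k_i\Phi_k\Big\|+\Big\|\sum_k\lambda^k_it^k_i\Phi_k\Big\|\Big).
\]

\begin{theorem}\label{th:main}
Let {\rm(A1)--(A6)} hold, and choose the parameters as in {\rm(\ref{eq:par})} with $K=\lfloor\sqrt{T/(5J^3)}\rfloor\ge216$. Then PMFSopt uses at most $T$ samples, and its output has the following properties.
\begin{itemize}
\item[\rm(i)] The three averaged residuals satisfy
\begin{equation}\label{eq:main}
\E\big[\cR_{\rm grad}(\cS)+\cR_{\rm c}(\cS)+\cR_{\rm cm}(\cS)\big]\le\frac CK\le\frac{C'J^{3/2}}{\sqrt T}.
\end{equation}
\item[\rm(ii)] The violations of the individual pairs satisfy
\[
\frac1K\sum_{k=1}^K\sum_{i=1}^p\E\big([g_i(x^k)]_++|\lambda^k_ig_i(x^k)|\big)\le C\Big(\frac{J^3}T\Big)^{3/8}.
\]
\end{itemize}
The constants $C$ and $C'$ are independent of $T$, $\alpha$, $n$ and $\Phi$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:kkt} to $(x^k,\lambda^k,w^k)$, with $y$ and $v$ from Lemma \ref{lem:stage}(iv). Since $J^2/N=1/K$, parts (iii) and (iv) of that lemma and Proposition \ref{prop:energy} give
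\begin{equation}\label{eq:sum}
\sum_{k=1}^K\E\Big[\|\nabla\phi^{\lambda^k}_{1/\alpha}(x^k)\|^2+\sum_i\big([w^k_i]_++|\lambda^k_iw^k_i|\big)\Big]\le C\Big(S+1+\sum_k\E\|e^k\|^2\Big)\le C .
\end{equation}
Thus $\E\cR_{\rm grad}\le C/K$. By the first bound in (\ref{eq:Theta}), also $\E\Theta(w^1,\ldots,w^K)\le C/K$.

Next, (\ref{eq:feedback}) gives
\[
\sum_kB_ke^k=Q^{K+1}-\sum_kB_k\zeta^k .
\]
The vectors $B_k\zeta^k$ are martingale differences, so their sum has second moment at most $\nu_g^2$. Proposition \ref{prop:energy} and the second bound in (\ref{eq:Theta}) now give $\E\Theta(e^1,\ldots,e^K)\le C/K$. Since $g(x^k)=w^k+e^k$ and $\Theta$ is subadditive, (i) follows.

For (ii), combine (\ref{eq:sum}) with $\frac1K\sum_k\E\|e^k\|\le(\frac1K\sum_k\E\|e^k\|^2)^{1/2}\le CK^{-3/4}$.
\end{proof}

Taking $\Phi\equiv1$ gives bounds on the quantities of \cite[Corollary 3.1]{ZLXZ}, which is the random-output form of their main theorem. There each of them is $\mathcal O(T^{-1/4})$.

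\begin{corollary}
Under the conditions of Theorem \ref{th:main} with $\Phi\equiv1$, each of
\[
\E\|\nabla\phi^{\lambda^R}_{1/\alpha}(x^R)\|^2,\qquad[\E g_i(x^R)]_+,\qquad|\E\ip{\lambda^R}{g(x^R)}|
\]
is $\mathcal O(T^{-1/2})$ for fixed $\alpha$, and $\mathcal O(T^{-1/2}\log^{3/2}T)$ for $\alpha=\beta T^{1/4}$.
\end{corollary}

For fixed $\alpha$, therefore, $\mathcal O(\varepsilon^{-4})$ samples give stationarity $\varepsilon$ and averaged violations $\varepsilon^2$. The bounds of \cite{ZLXZ} require $\varepsilon^{-8}$ samples for this. By part (ii) of the theorem, the same output is also a nearly $\varepsilon$-KKT point in expectation, which is the kind of guarantee studied in \cite{MLY,BDL,Yang,LX,Chen}.

\section{High Probability Performance Analysis}

We obtain exponential confidence by scoring independent runs and pooling the better half. The first step is a score whose error has an exponential moment.

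\begin{proposition}\label{prop:score}
Let $\alpha\ge2\rho$, and let $\cS$ be a fixed list of $K$ pairs in $X_0\times Y$. From $2K^2$ samples one can compute a score $\widehat\cR$ such that
\[
\cR(\cS)\le2\widehat\cR+\frac{2Z}K,\qquad\widehat\cR\le2\cR(\cS)+\frac{2Z}K,\qquad\E\exp(Z/\gamma_3)\le\exp(4)
\]
for a random variable $Z\ge0$, where $\gamma_3=16\Gamma^2+\gamma_2\nu_g$.
\end{proposition}
\begin{proof}
Consider a pair $(x,\lambda)$ of the list, and let $\bar x$ minimize $L(y,\lambda)+\frac\alpha2\|y-x\|^2$ on $X_0$. Comparison with $y=x$ shows that $\|\bar x-x\|\le2\Gamma/\alpha$. On the set $\{y\in X_0:\|y-x\|\le2\Gamma/\alpha\}$, this objective is $\alpha/2$-strongly convex and has stochastic subgradients of norm at most $3\Gamma$.

Take $K$ projected stochastic subgradient steps on this set, from $y_1=x$, with step sizes $2/(\alpha t)$. The numbers $A_t=\alpha^2\E\|y_t-\bar x\|^2$ obey
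\[
A_{t+1}\le\Big(1-\frac2t\Big)A_t+\frac{36\Gamma^2}{t^2},
\]
so $A_{t+1}\le36\Gamma^2/t$ by induction. Hence $\alpha(x-y_{K+1})$ estimates $\nabla\phi^\lambda_{1/\alpha}(x)$ with a squared error that is at most $16\Gamma^2$ and has mean at most $36\Gamma^2/K$.

Call this estimate $\hat d^k$ for the $k$th pair, and let $\check g^k$ be the mean of $K$ new copies of $G(x^k,\xi)$. Define
\[
\widehat\cR=\frac1K\sum_k\|\hat d^k\|^2+\Theta(\check g^1,\ldots,\check g^K),\qquad Z=Z_1+\gamma_2Z_2,
\]
where
\[
Z_1=\sum_k\|\hat d^k-\nabla\phi^{\lambda^k}_{1/\alpha}(x^k)\|^2,\qquad Z_2=\Big\|\sum_kB_k(\check g^k-g(x^k))\Big\| .
\]
The two comparison inequalities follow from $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, the subadditivity of $\Theta$ and (\ref{eq:Theta}).

The terms of $Z_1$ are independent, and $\exp(t)\le1+\frac74t$ on $[0,1]$. Therefore
\[
\E\exp\big(Z_1/(16\Gamma^2)\big)\le\exp\big(\tfrac74\cdot\tfrac{36}{16}\big)\le\exp(4).
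\]
For $Z_2$ we use the bounded differences inequality \cite{McD}: if a function $V$ of independent variables changes by at most $c_j$ when the $j$th variable is changed, then $\E\exp(t(V-\E V))\le\exp(t^2\sum_jc_j^2/8)$. Here there are $K^2$ variables, $c_j=2\nu_g/K$ and $\E Z_2\le\nu_g$. Thus $\E\exp(Z_2/\nu_g)\le\exp(3/2)$. Finally, $Z/\gamma_3$ is a convex combination of $Z_1/(16\Gamma^2)$ and $Z_2/\nu_g$, so the last claim follows from the convexity of the exponential.
\end{proof}

\begin{theorem}\label{th:hp}
Let {\rm(A1)--(A6)} hold, let $\delta\in(0,1)$ and put $M=\lceil\log(2/\delta)\rceil$. Choose the parameters as in {\rm(\ref{eq:par})} with $K=\lfloor\sqrt{T/(14MJ^3)}\rfloor\ge216$. Run PMFSopt $2M$ times independently and score each output. Let $\cS^*$ be the concatenation of the $M$ lists with the smallest scores. Then at most $T$ samples are used, and
\[
\Pr\left[\cR_{\rm grad}(\cS^*)+\cR_{\rm c}(\cS^*)+\cR_{\rm cm}(\cS^*)\le C\sqrt{\frac{J^3\log(2/\delta)}T}\right]\ge1-\delta .
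\]
\end{theorem}
\begin{proof}
The number of samples is at most $2M(5J^3+2)K^2\le T$. The triples $(\cS_j,\widehat\cR_j,Z^{(j)})$, $j=1,\ldots,2M$, are independent. Jensen's inequality gives $\E Z^{(j)}\le4\gamma_3$. By (\ref{eq:main}) and Proposition \ref{prop:score}, there is thus a constant $C_1$ with $\E\widehat\cR_j\le C_1/K$.

Each score exceeds $16C_1/K$ with probability at most $1/16$. The probability that $M$ or more scores do so is at most $\binom{2M}M16^{-M}\le\exp(-M)$. Moreover, Markov's inequality gives
\[
\Pr\Big[\sum_{j=1}^{2M}Z^{(j)}\ge9M\gamma_3\Big]\le\exp(8M-9M)=\exp(-M).
\]
With probability at least $1-\delta$ neither event occurs.

A weight admissible in (\ref{eq:res}) for the concatenated list is admissible for each of its parts. Hence $\cR(\cS^*)$ is at most the mean of the residuals of the retained lists. Outside the two events above we conclude that
\[
\cR(\cS^*)\le\frac1M\sum_{j\ \rm retained}\Big(2\widehat\cR_j+\frac{2Z^{(j)}}K\Big)\le\frac{32C_1+18\gamma_3}K .
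\]
Substituting the value of $K$ finishes the proof.
\end{proof}

\begin{remark}\rm
The high probability stationarity bound of \cite{ZLXZ} is $\mathcal O(T^{-1/8})$ for the mean of $\|R_{\alpha/2}\|$, where $R_\alpha(x,\lambda)=\alpha[x-\Pi_{X_0}(x-\nabla_xL(x,\lambda)/\alpha)]$. Suppose that $\nabla_xL(\cdot,\lambda)$ is $\ell$-Lipschitz for $\lambda\in Y$. The proximal point satisfies $\bar x=\Pi_{X_0}(x-\nabla_xL(\bar x,\lambda)/\alpha)$, and $\|R_\alpha\|$ is nondecreasing in $\alpha$. Hence
\[
\|R_{\alpha/2}(x,\lambda)\|\le\|R_\alpha(x,\lambda)\|\le(1+\ell/\alpha)\|\nabla\phi^\lambda_{1/\alpha}(x)\| .
\]
With $\alpha=\beta T^{1/4}$ and $\delta=1/T$, Theorem \ref{th:hp} bounds this mean by $\mathcal O(T^{-1/4}\log T)$. It bounds the two violations by $\mathcal O(T^{-1/2}\log^2T)$, compared with $\mathcal O(T^{-1/4})$ in \cite{ZLXZ}.
\end{remark}

\section{A Matching Lower Bound}

Take $\Phi\equiv1$, $n=p=1$, $X_0=[-1,1]$, $\mathcal O_0=(-2,2)$ and
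\[
F(x,\xi)=-x,\qquad G(x,\xi)=6(x-\xi),\qquad\xi\in\{-1,1\}.
\]
For $0<\theta\le1/4$, let $\mathbb P_\pm$ be the law with $\E\xi=\pm\theta$, and let $\cR^\pm$ be the corresponding residual. Both problems satisfy (\ref{eq:margin}) with $\widehat x=-1$, $\epsilon_0=9/2$ and $L_0=L_1=1/8$. They therefore satisfy the assumptions of \cite{ZLXZ}, and ours, with constants independent of $\theta$.

\begin{theorem}
Let $\alpha\ge1$, $0<\delta\le1/8$ and $T\ge6\log(1/(4\delta))$. Put $\theta=\sqrt{\log(1/(4\delta))/(3T)}$. Consider any randomized rule that maps $T$ samples to a nonempty finite list $\cS$ in $X_0\times\R_+$. For at least one of the two signs,
\[
\mathbb P_\pm\big[\cR^\pm(\cS)>\theta/13\big]\ge\delta .
\]
In particular, the worst-case value of $\E\cR(\cS)$ is $\Omega(T^{-1/2})$.
\end{theorem}
\begin{proof}
We first show that no list satisfies both $\cR^+\le\theta/13$ and $\cR^-\le\theta/13$. Suppose that one does, and write $\mu^k=6\lambda^k$.

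The bound on $\cR^-_{\rm c}$ gives $\frac1K\sum_kx^k\le0$, so at least one third of the indices have $x^k\le1/2$. If such an index also has $\mu^k\le1/2$, then
\[
|\nabla\phi^{\lambda^k}_{1/\alpha}(x^k)|=\min\{\alpha(1-x^k),\,1-\mu^k\}\ge1/2 .
\]
By the bound on $\cR_{\rm grad}$, this happens for at most a fraction $4\theta/13<1/6$ of the indices. So at least one sixth of the indices have $\mu^k>1/2$, and $\frac1K\sum_k\mu^k\ge1/12$.

The two complementarity bounds say that $|\frac1K\sum_k\mu^k(x^k\mp\theta)|\le\theta/13$. Subtracting them gives $\frac1K\sum_k\mu^k\le1/13$, a contradiction.

The Kullback--Leibler divergence between the two laws of the $T$ samples is $T\theta\log\frac{1+\theta}{1-\theta}\le3T\theta^2$. The Bretagnolle--Huber inequality \cite[Chapter 2]{Tsy} states that $\mathbb P(E^c)+\mathbb P'(E)\ge\frac12\exp(-{\rm KL}(\mathbb P,\mathbb P'))$ for every event $E$. Applying it to $E=\{\cR^+\le\theta/13\}$ gives
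\[
\mathbb P_+[\cR^+>\theta/13]+\mathbb P_-[\cR^->\theta/13]\ge\tfrac12\exp(-3T\theta^2)=2\delta .
\]
This proves the first claim. The choice $\delta=1/8$ gives the second.
\end{proof}

\section{Conclusion}

For a fixed envelope parameter, the best common rate of the three averaged residuals (\ref{eq:res}) is $T^{-1/2}$ in expectation and $\sqrt{\log(1/\delta)/T}$ at confidence $1-\delta$. In this sense, nonsmooth weakly convex programs with expectation constraints have the same sample complexity as a linear program in one variable with one noisy constraint.

The lower bound concerns the sum $\cR$, in which complementarity is measured in absolute value. It is not a lower bound for each signed expectation in (\ref{eq:old}). The upper bounds concern PMFSopt, which has nested loops, uses the problem constants and averages over its outer iterates. We have not determined whether a single-loop method attains the same rates, or whether the factor $J^{3/2}$ for growing $\alpha$ can be reduced.

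\end{document}
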